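# Perfectly Secret Coded Control for Nonlinear Systems without a Shared Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an unknown nonlinear plant can be controlled over a public channel in perfect secrecy, against a listener who receives every message, knows the design and has unlimited computing power. For strict-feedback systems of any order with noise-free state measurement, we construct a model-free scheme with no shared key, in which the actuator passes its own coin flips to the controller through the plant. With one-bit messages and finitely many alarms, the tracking error enters a prescribed band by a given time from any initial condition. On any bounded class of plants, references and initial states declared in advance, the messages are independent fair bits sent at fixed times. We also find the exact price of such secrecy for first-order plants with unit gain and unknown drift bounded by $W$, when sensor, channel and hold share a clock of period $h$ and the actuator draws each input from a finite set. The smallest error bound is $4Wh$. One-bit messages attain it, and neither longer messages nor a finite key improves it, whereas without secrecy the bound tends to $Wh$. If sensing and actuation are allowed between messages, every robust periodic coded controller for a uniformly Lipschitz bounded class can be made perfectly secret, with no extra symbols and arbitrarily small loss.

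## 1. Introduction

Networked controllers often send commands over channels that are both narrow and public. The commands of a vehicle reveal its route, and those of a production line reveal its load. It is therefore important to know whether short messages, guaranteed tracking and confidentiality can be obtained together.

Event-triggered control reduces the number of transmissions (Tabuada, 2007), and can be combined with error funnels for unknown plants (Schaa and Berger, 2026). Xing et al. (2019) shorten each transmission to one bit. Ji, Ge and Zhao (2024) send strings of a chosen length and solve the Entry Capture Problem, in which the error must enter a prescribed band by a given time from any initial condition. They also argue that coding protects against an attacker who does not know the decoding rules, but they prove no security property. Two questions remain:

(i) **Provable secrecy.** Can the messages and their times be independent of the plant and the reference, when all rules are public and no key is shared?

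(ii) **Price of secrecy.** If so, how much accuracy is lost, and can longer strings or stored secret parameters recover it?

For the first question, the usual methods assume an advantage over the listener. A one-time pad consumes key forever (Shannon, 1949). Encrypted control relies on computational hardness (Kogiso and Fujita, 2015) or on quantum keys (Ren et al., 2025). A few shared bits can distort the listener's estimate (Agarwal et al., 2018). Keyless codes require the listener to miss a packet (Tsiamis et al., 2017) or to have an uncertain channel (Wiese et al., 2016).

Closest to this paper, Li et al. (2011) and Lucia and Youssef (2022) derive keys from the physical loop with the aid of a plant model. Signalling from an actuator through the process (Herzberg and Kfir, 2019) and secrecy from the receiver's randomness (Lai et al., 2008) are also known ideas. An unknown nonlinearity creates a further difficulty. A key sent through the plant changes the drift, and hence the command to be encrypted. This is a key-dependent message in the sense of Black et al. (2002), and Section 6 shows that key agreement followed by a one-time pad then leaks.

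For the second question, data-rate theory relates accuracy to message length without secrecy (Nair et al., 2007). We know of no exact counterpart under perfect secrecy for an unknown plant.

The contributions of this paper are as follows.

(i) For first-order plants with unit gain, drift bound $W$, a common clock of period $h$ and finitely many input choices per step, the optimal error bound under perfect secrecy is exactly $4Wh$ (Theorem 1). The lower bound allows randomization, unlimited memory, any finite alphabet and any finite key. A keyless one-bit scheme attains it.

(ii) For strict-feedback systems of any order, one model-free scheme solves the Entry Capture Problem without any known bound. It is perfectly secret, without a key, on any bounded class declared in advance (Theorem 2). Lemma 1 shows why a random actuator and a restriction of the class are needed.

(iii) When the actuator and sensor may operate between messages, secrecy requires no extra communication. Any robust periodic coded controller for a uniformly Lipschitz bounded class has a secret version with the same alphabet and period and arbitrarily close trajectories (Theorem 3).

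## 2. Problem Formulation and Preliminaries

### 2.1 Problem statement

We study the system

$$
\dot x_i=f_i(t,\bar x_i)+g_i(t,\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u,\quad y=x_1, \tag{1}
$$

where $\bar x_i=(x_1,\dots,x_i)$ and the functions $f_i,g_i$ are unknown. The tracking error is $e_1=y-y_d$. A *task* is a tuple $\theta=(f,g,y_d,x(0))$.

A *scheme* consists of a controller and an actuator. The controller observes $x$ and $y_d$ causally. It sends letters from a finite alphabet, finitely many in each bounded time interval. The actuator has a clock and receives the letters without delay or error, but measures nothing. Both may use private randomness. A *key* is a random variable, independent of the task, given to both in advance. The *transcript* is the list of all letters and their transmission times.

The objective is a scheme such that:

(i) the state and the input are bounded;

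(ii) for a given $T>0$ and given boundaries $e_l,e_u$, the Entry Capture Problem is solved:

$$
-e_l(t)<e_1(t)<e_u(t),\qquad t\ge T; \tag{2}
$$

(iii) the transcript is secret in the following sense.

**Definition 1.** A scheme is *perfectly secret* on a class $\Theta$ of tasks if the entire transcript has the same distribution for every $\theta\in\Theta$.

**Remark 1.** This is Shannon's notion: under every prior on $\Theta$, the task and the transcript are independent. The listener is passive and has no sensor on the plant. The transcript may be correlated with the random ripple that the scheme itself creates inside the error band.

**Assumption 1.** The functions $y_d,e_l,e_u$ are $C^1$ and bounded, with bounded derivatives, and $\inf_t(e_l+e_u)>0$.

**Assumption 2.** The functions $f_i$ and $g_i$ are continuous, and locally Lipschitz in the state, with $g_i>0$. For each $R$, the functions $f_i$, $g_i$ and $1/g_i$ are bounded on $[0,\infty)\times\{|\bar x_i|\le R\}$.

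A class $\Theta$ is *bounded* if its initial states are bounded and the bounds in both assumptions can be chosen in common for all its tasks. A single task is a bounded class. No growth condition is imposed on the nonlinearities.

### 2.2 Two obstructions

**Lemma 1.** Consider $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=w+u$, with $w$ constant, $y_d=0$ and $x(0)=(a,0,\dots,0)$. Suppose that a scheme meets objectives (i) and (ii) almost surely and is perfectly secret on a set $\Theta$ of pairs $(a,w)$.

(i) If $u$ is determined by the transcript and a key with $K$ values, then $w$ takes at most $K$ values on $\Theta$.

(ii) If each transcript allows only finitely many input signals on $[0,T]$, then $a+wT^n/n!$ is bounded on $\Theta$.

**Proof.** (i) Since $x_n$ is bounded, the time average of $u$ tends to $-w$. A transcript yields at most $K$ such limits. Given $K+1$ values of $w$, almost every transcript under the common distribution would have to yield all of them.

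(ii) We have $y(T)=a+wT^n/n!+J(u)$, where $J$ depends only on the input. Let $B$ be the maximum of $|J(u)|$ over the inputs allowed by the transcript. Then $B$ is finite and its distribution does not depend on the task. By (2), $|a+wT^n/n!|\le B+|e_l(T)|+|e_u(T)|$ almost surely for every task, which proves the claim. $\square$

Thus a deterministic decoder, such as that of Ji, Ge and Zhao (2024), is not made perfectly secret by drawing its parameters secretly from a finite set. Moreover, an actuator with finitely many choices cannot give secrecy over all initial states at once.

## 3. Main Results

This section introduces the two ingredients of the designs. The theorems are proved in Sections 4 and 5.

### 3.1 Secret Coded Scheme

Let the alphabet be a finite abelian group. Each transmission has three phases, in this order.

1. **Commit.** The controller fixes the symbol $a_k$ that it wants to deliver.
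2. **Probe.** The actuator draws a fresh uniform symbol $r_k$ and moves the plant so that the controller can read it.
3. **Send.** The controller sends $m_k=a_k+r_k$, and the actuator subtracts $r_k$.

For one bit we use $\{-1,1\}$ under multiplication, with $\operatorname{sgn}0=1$.

**Lemma 2.** If $a_k$ is a function of the task and of $r_0,\dots,r_{k-1}$, then the letters $m_k$ are independent and uniform for every task.

**Proof.** Given $r_0,\dots,r_{k-1}$, the symbol $a_k$ and all earlier letters are fixed, while $a_k+r_k$ is uniform. $\square$

### 3.2 Auxiliary function and normalized errors

Choose a $C^1$ function $\eta$ with $\eta(0)=1$ and $\eta(t)=0$ for $t\ge T$. As in Ji, Ge and Zhao (2024), it shifts the band during the initial interval. Put $\rho=(e_u+e_l)/2$, $e_c=(e_u-e_l)/2$ and $\chi(\xi)=\xi/(1-\xi^2)$. Define

$$
\xi_1=\frac{e_1-e_c-\eta\,(e_1(0)-e_c(0))}{\rho},\qquad
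\xi_i=x_i-\eta\,x_i(0)+\chi(\xi_{i-1}),\quad 2\le i\le n. \tag{3}
$$

All $\xi_i$ start at zero, and $|\xi_1|<1$ implies (2). The next lemma is the standard argument of Bechlioulis and Rovithakis (2014).

**Lemma 3.** For each bounded class $\Theta$ there is $\Lambda=\Lambda(\Theta)\ge1$ with the following property. Let a solution for a task in $\Theta$ and a locally bounded input satisfy $|\xi_i|<1$ for all $i$ on $[0,t^*)$. On this interval, $|x|\le\Lambda$, $|\chi(\xi_i)|\le\Lambda$ for $i<n$, and

$$
\dot\xi_n=\gamma u+\psi,\qquad \Lambda^{-1}\le\gamma\le\Lambda,\quad|\psi|\le\Lambda. \tag{4}
$$

**Proof.** All bounds below depend only on $\Theta$ and the design functions. Suppose that $\chi(\xi_j)$ and $\dot\xi_j$ are bounded for $j<i$. By (3), $x_1,\dots,x_i$ are bounded. Differentiation gives $\dot\xi_i=\gamma_ix_{i+1}+\psi_i$, where $\gamma_1=g_1/\rho$ and $\gamma_i=g_i$ for $i>1$. Here $\psi_i$, $\gamma_i$ and $1/\gamma_i$ are bounded. For $i=n$ this is (4).

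For $i<n$, substitute $x_{i+1}=\xi_{i+1}+\eta x_{i+1}(0)-\chi(\xi_i)$. This gives $\dot\xi_i=\gamma_i(d_i-\chi(\xi_i))$ with $|d_i|\le D_i$ for a constant $D_i$. Since $\xi_i(0)=0$, we obtain $|\chi(\xi_i)|\le D_i$. Then $\dot\xi_i$ is bounded, which completes the induction. $\square$

## 4. Secret Coded Control for First-order System

In this section we determine the exact price of secrecy for

$$
\dot y=f(t,y)+u,\qquad y(0)=0,\quad y_d=0. \tag{5}
$$

Fix $W>0$ and $\ell\in(0,\infty]$. Let $\mathcal F$ be the class of smooth $f$ with $|f|<W$ and $|\partial f/\partial y|<\ell$. A smooth reference can be absorbed into $f$ by passing to the tracking error. We write $y^k=(y_0,\dots,y_k)$, and similarly for other sequences.

**Definition 2.** In a *clocked scheme*, a key $\kappa$ is drawn from a finite set, with probabilities $P(\kappa)>0$. At time $kh$:

- the controller reads $y_k=y(kh)$ and sends one of $q\ge2$ letters, with probability $p_k(m_k\mid\kappa,y^k,m^{k-1})$;
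- the actuator draws an input with probability $\pi_k(u_k\mid\kappa,m^k,u^{k-1})$ and holds it for one period.

Each distribution $\pi_k$ has finite support. The rules are otherwise arbitrary. The scheme has *accuracy* $\varepsilon$ if there is $T$ such that, for every $f\in\mathcal F$, almost surely $|y(t)|\le\varepsilon$ for all $t\ge T$.

Silence can be one of the letters, so periodic event-triggered schemes are included. By rescaling, we take $W=h=1$ in the arguments below. Then $y_{k+1}=y_k+u_k+w_k$ with $|w_k|<1$.

**Step 1: A one-bit scheme.** Let $r_k\in\{-1,1\}$ be the actuator's fair coins, and put $r_{-1}=b_{-1}=0$. The letter $m_0$ is fixed. Set

$$
\zeta_k=y_k-r_{k-1}-b_{k-1},\quad b_k=\operatorname{sgn}\zeta_k,\quad
u_k=r_k-r_{k-1}-b_{k-1},\quad m_{k+1}=b_kr_k. \tag{6}
$$

Since $y_{k+1}=\zeta_k+r_k+w_k$, the controller recovers $r_k=\operatorname{sgn}(y_{k+1}-\zeta_k)$. The actuator recovers $b_k=m_{k+1}r_k$. So (6) is a keyless clocked scheme.

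From $\zeta_{k+1}=\zeta_k-b_k+w_k$ we obtain $|\zeta_k|\le2$, and thus $|y_k+u_k|=|\zeta_k+r_k|\le3$. By induction on $k$, for $0\le\vartheta\le1$,

$$
|y(k+\vartheta)|\le(1-\vartheta)|y_k|+\vartheta\,(|y_k+u_k|+1)\le4. \tag{7}
$$

**Step 2: A consequence of secrecy.** Now take an arbitrary clocked scheme. A *history* of length $k$ is a triple $\nu=(y^k,m^k,u^k)$. It is *feasible* if $y_0=0$ and $|y_{j+1}-y_j-u_j|<1$ for $j<k$. Its *weight* is

$$
\sum_\kappa P(\kappa)\,\alpha_\kappa(y^k,m^k)\,\beta_\kappa(m^k,u^k),\qquad
\alpha_\kappa=\prod_{j\le k}p_j,\quad\beta_\kappa=\prod_{j\le k}\pi_j. \tag{8}
$$

A *run* is a feasible history of positive weight. Every run occurs with positive probability for some $f\in\mathcal F$, which may be taken to depend on $t$ only. Prefixes of runs are runs, and every run can be prolonged.

Let $I(\nu)=y_k+u_k+(-1,1)$ be the interval of possible next samples, and let $(\nu;y,m,u)$ denote a one-step extension. A run *can emit* a word if it extends to a run whose additional letters form that word.

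**Lemma 4.** Let the scheme be perfectly secret on $\mathcal F$. Suppose that a run $\nu$ of length $k$ can emit $(m_{k+1},\dots,m_N)$. Then for **every** $y\in I(\nu)$ there is $u$ such that $(\nu;y,m_{k+1},u)$ is a run that can emit $(m_{k+2},\dots,m_N)$.

**Proof.** Fix $m^N$, and consider only histories whose letters are a prefix of it. Let $\nu$ be feasible of length $k\le N$. Let $G(\nu,f)$ be the total weight of its extensions to length $N$ whose later samples are generated by $f$, starting from $y(k)=y_k$. This sum has finitely many nonzero terms.

We show by downward induction on $k$ that $G(\nu,f)=G(\nu)$ does not depend on $f$. This is clear for $k=N$. Assume it for length $k+1$, and put

$$
H_\nu(y)=\sum_u G(\nu;y,m_{k+1},u),\qquad y\in I(\nu).
$$

Then $G(\nu,f)$ is the value of $H_\nu$ at the next sample. It suffices to prove that $H_\nu$ is constant near each $y^*\in I(\nu)$.

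Let $\mathcal U$ be the finite set of strings $v=(v_0,\dots,v_k)$ with $\beta_\kappa(m^k,v)>0$ for some $\kappa$. We may assume that the input string $v^*$ of $\nu$ lies in $\mathcal U$, since otherwise $H_\nu=0$. Given $f$, let $Y_v$ be the solution of (5) on $[0,k+1]$ with inputs $v$, and let $\nu(v)$ be the resulting history. Then

$$
\Pr\nolimits_f(m^N)=\sum_{v\in\mathcal U}H_{\nu(v)}\big(Y_v(k+1)\big). \tag{9}
$$

We perturb $f$ by terms $\lambda\varphi$, where $\varphi\ge0$ is smooth with compact support inside one period. For small $|\lambda|$ the result stays in $\mathcal F$. A solution whose graph misses the support is unchanged. If $\varphi>0$ somewhere on the graph, the variational equation shows that the value at the end of that period has a positive derivative with respect to $\lambda$.

Start with an $f$ for which $Y_{v^*}$ has the samples $y_0,\dots,y_k,y^*$. Keeping $Y_{v^*}$ fixed, we arrange successively for $j=0,\dots,k$ that

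$$
Y_v(j+1)\ne Y_{v^*}(j+1)\quad\text{whenever }(v_0,\dots,v_j)\ne(v^*_0,\dots,v^*_j).
$$

For such $v$, the two solutions either differ at time $j$, by the previous stage, or have different inputs on $(j,j+1)$. So they differ somewhere in $(j,j+1)$. If they meet at $j+1$, add a small perturbation at such a point of the graph of $Y_v$, away from the graph of $Y_{v^*}$. This separates the endpoints and preserves the finitely many inequalities already obtained.

After the last stage, $Y_{v^*}$ is separated from every other $Y_v$ just before time $k+1$. Add there a perturbation $\lambda\varphi$ that meets only the graph of $Y_{v^*}$. As $\lambda$ varies, $Y_{v^*}(k+1)$ covers a neighbourhood of $y^*$. The terms of (9) with $v\neq v^*$ do not change. By secrecy, neither does the left side. Hence $H_\nu$ is constant near $y^*$, and the induction is complete.

Finally, $\nu$ can emit the rest of $m^N$ exactly when $G(\nu)>0$. In that case $H_\nu(y)=G(\nu)>0$ for every $y\in I(\nu)$, which is the assertion. $\square$

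**Step 3: The lower bound.** The controller can surely distinguish two inputs in one step only if they differ by at least $2$. We show that accuracy below $4$ leaves no room to keep doing this, and then that slower signalling also fails.

**Lemma 5.** If a clocked scheme is perfectly secret on $\mathcal F$ and has accuracy $\varepsilon$, then $\varepsilon\ge4$.

**Proof.** Put $s=\varepsilon-1$ and suppose that $s<3$.

The set of keys contributing to (8) is nonempty for a run, and can only shrink when the run is extended. Among runs of length at least $T$, choose $\nu_0$ for which this set is smallest. Fix $\kappa$ in it and drop $\kappa$ from the notation. From now on all histories extend $\nu_0$. Such a history is a run if and only if it is feasible, $\alpha>0$ and $\beta>0$.

Consequently, if two runs have the same letters, the samples of one and the inputs of the other form a run whenever they are feasible together. This is the rectangle property of communication protocols (Kushilevitz, 1992). Also, the last input of a run can be replaced by any element of its *option set* $O(m^k,u^{k-1})$, the support of $\pi_k$. Since the next sample can be anywhere in $I(\nu)$, every run satisfies

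$$
|y_k+u_k|\le s. \tag{10}
$$

We will use the following fact repeatedly.

**(C)** Two runs with the same samples and letters, whose last inputs differ by less than $2$, can emit the same next letters.

Indeed, their intervals $I$ share a point $y$. If one run can emit $m$, Lemma 4 shows that $\alpha$ stays positive when $y$ and $m$ are appended. The other run can then be extended by $y$, $m$ and any of its options.

The *clusters* of a set of reals are the classes of points joined by finite chains in the set with steps smaller than $2$. Call an option set *narrow* if its diameter is less than $2$.

*Part A: some run has a narrow option set.* Fix a long word that $\nu_0$ can emit. A run is *good* if it follows this word and can emit the rest of it. A *bundle* is a nonempty family of good runs of one length $k$, such that the samples of any member are feasible with the inputs of any member. Its *size* $c$ is the Lebesgue measure of the closure of its set of last samples. Let $U$ be its set of last inputs. Applying (10) to all mixed runs gives

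$$
c+\operatorname{diam}U\le2s. \tag{11}
$$

By Lemma 4, the good one-step extensions of $\nu_0$ form a bundle of size $2$. Consider any bundle with $c\ge2$, before the end of the word.

Suppose first that $U$ has more than one cluster. Then $U=U_1\cup U_2$, with both parts nonempty and $\inf U_2-\sup U_1\ge2$. By (11), their diameters satisfy $\Delta_1+\Delta_2\le2s-c-2<2$. The bundle splits accordingly into two parts, with sizes $c_1+c_2\ge c$.

The interval $J_i=(\sup U_i-1,\ \inf U_i+1)$ has length $2-\Delta_i>0$, and each of its points is at distance less than $1$ from every point of $U_i$. By Lemma 4, every member of part $i$ has a good extension for every $y_{k+1}\in y_k+J_i$. These extensions form a bundle. Adding an interval to a nonempty compact set increases its measure by at least the length of the interval, so the new size satisfies $c_i'\ge c_i+2-\Delta_i$. Therefore

$$
c_1'+c_2'\ge c+4-(2s-c-2)=2c+2(3-s).
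$$

One of the new bundles has size at least $c+3-s$. By (11), this increase can occur only a bounded number of times. If the word is long enough, we thus reach a bundle with $c\ge2$ for which $U$ is a single cluster.

Fix the input string of one member of this bundle. By (C), applied along chains in $U$, the samples of every member together with this input string form a run that can emit $m_{k+1}$. By Lemma 4, the possible next samples then have diameter at least $c+2\ge4$. All these runs have the same next option set. By (10), its diameter is at most $2s-4<2$.

*Part B: narrowness persists.* Suppose that a run $\nu$ of length $k-1$ can emit $(m_k,m_{k+1})$ and that $O(m^k,u^{k-1})$ is narrow. By Lemma 4 and (C), the extension by any $y_k\in I(\nu)$ and any option $u_k$ can emit $m_{k+1}$. By Lemma 4 again, $y_{k+1}$ can be anywhere in $y_{k-1}+u_{k-1}+u_k+(-2,2)$. Hence (10) gives

$$
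|y_{k-1}+u_{k-1}+u_k+u_{k+1}|\le s-2 \tag{12}
$$

for all successive options $u_k,u_{k+1}$. In particular, each next option set has diameter at most $2s-4$ and is narrow.

Replace $\nu_0$ by a run whose last option set is narrow, and count time from its end. All later option sets along runs are now narrow.

*Part C: narrow option sets cannot sustain the bound.* Let a run $\nu$ of length $j-1$ be able to emit $(m_j,m_{j+1},m_{j+2})$, and keep these letters fixed. Let $V$ be the set of values of $u_{j+1}$ over all successive options $u_j,u_{j+1}$ after $\nu$. By narrowness and (12), both $u_j$ and $u_j+u_{j+1}$ range over sets of diameter less than $2$. So $\operatorname{diam}V<4$, and $V$ has $M\le2$ clusters.

We claim that some one-step extension $\nu'$ of $\nu$ can emit $(m_{j+1},m_{j+2})$ and satisfies

$$
\operatorname{diam}\{u_{j+1}+u_{j+2}:\text{ successive options after }\nu'\}\le2s-4-2/M. \tag{13}
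$$

For an option $u$ at time $j$, let $E(u)$ be the set of $y\in I(\nu)$ such that $(\nu;y,m_j,u)$ can emit $(m_{j+1},m_{j+2})$. By narrowness, some number $\omega$ is at distance less than $1$ from all these options. For each cluster of $V$, fix a representative pair of successive options whose second entry lies in that cluster.

Take $y\in I(\nu)$. Two applications of Lemma 4 give a run with new samples $y$ and $y+\omega$ that can emit $m_{j+2}$. These samples are feasible with every pair of successive options, so every such pair gives a run. By (C), we may replace the pair by the representative of its cluster, and the run can still emit $m_{j+2}$.

Thus $M$ of the sets $E(u)$ cover $I(\nu)$, and one of them has diameter at least $2/M$. For this $u$, inequality (12) gives $|y+u+u_{j+1}+u_{j+2}|\le s-2$ for all $y\in E(u)$ and all successive options. This proves (13), with $\nu'=(\nu;y,m_j,u)$ for any $y\in E(u)$.

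Apply the claim three times, each time prolonging the word by a letter that the current run can emit.

- For $j=1$, we obtain $\nu_1$ after which $u_2+u_3$ has diameter at most $2s-5<1$.
- For $j=2$, we obtain an extension $\nu_2$ after which $u_3+u_4$ has diameter less than $1$.
- For $j=3$, the input $u_2$ is fixed, so $u_3$ has diameter less than $1$. Hence $u_4$ has diameter less than $2$, and $M=1$.

Now (13) gives $0\le2s-6$, contradicting $s<3$. $\square$

These steps yield the following theorem.

**Theorem 1.** Consider (5) with $f\in\mathcal F$ and clocked schemes with $q\ge2$ letters.

(i) The keyless one-bit scheme (6) is perfectly secret on $\mathcal F$ and gives $|y(t)|\le4Wh$ for all $t\ge0$.

(ii) No clocked scheme that is perfectly secret on $\mathcal F$ has accuracy smaller than $4Wh$, for any $q$ and any finite key.

(iii) Without secrecy, the optimal accuracy is $qWh/(q-1)$.

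**Proof.** In (6), $b_k$ depends only on $f$ and $r_0,\dots,r_{k-1}$. So (i) follows from Lemma 2 and (7). Part (ii) is Lemma 5.

Part (iii) is classical, and we recall the argument. Put $\varepsilon=q/(q-1)$. Divide $[-\varepsilon,\varepsilon]$ into $q$ equal cells, send the cell of $y_k$, and let $-u_k$ be its centre. Then $|y_k+u_k|+1\le\varepsilon$, and the estimate in (7) gives $|y|\le\varepsilon$.

Conversely, fix the key and one possible outcome of every random choice. Let $c_k$ be the measure of the closure of the set of samples $y_k$ compatible with $m^{k-1}$. Some next letter gives $c_{k+1}\ge c_k/q+2$. Along these letters $\liminf c_k\ge2q/(q-1)$, which gives the lower bound. $\square$

**Remark 2.** In (6), $y_{k+1}=(\zeta_{k-1}-b_{k-1})+w_{k-1}+r_k+w_k$. The four units of error come from quantization, the delay between committing and sending, the probe, and the current drift. The lower bound holds for every $\ell>0$, so an arbitrarily weak unknown nonlinearity already forces the full price. It concerns exact secrecy and almost sure performance, and says nothing about their approximate versions.

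## 5. Secret Coded Control for High-order System

We return to (1) with continuous state measurement. By Lemma 3, it suffices to confine $\xi_n$. We use a relay, as in bang-bang funnel control (Liberzon and Trenn, 2013). Both sides store a public *level* $L$, initially $L_0\ge3$, and use

$$
A=2L^2,\qquad h=\frac1{6L^4},\qquad\tau=\frac h{4L^2}. \tag{14}
$$

A period of length $h$ starting at $t_k$ proceeds as follows.

1. The controller records $b_k=\operatorname{sgn}\xi_n(t_k)$.
2. The actuator draws a fair sign $r_k$ and applies $u=Ar_k$ for time $\tau$.
3. At $t_k+\tau$ the controller sends $m_k=-b_k\operatorname{sgn}\big(\xi_n(t_k+\tau)-\xi_n(t_k)\big)$.
4. The actuator applies $u=Ar_km_k$ until $t_k+h$.

Each bit therefore tells the actuator to keep or reverse its own random choice.

There is also an event-triggered safeguard. When $|\xi_n|$ reaches $1-1/L$, the controller sends a third letter, an *alarm*. Both sides then double $L$ and start a new period immediately.

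**Theorem 2.** Under Assumptions 1 and 2, this keyless scheme has the following properties.

(i) For every task and every outcome of the coins, the solution exists for all time, $x$ and $u$ are bounded, and $|\xi_1|<1$. In particular, (2) holds.

(ii) A task $\theta$ causes at most $\max\{0,\lceil\log_2(\Lambda(\{\theta\})/L_0)\rceil\}$ alarms. There is no Zeno behavior.

(iii) If $\Theta$ is bounded and $L_0\ge\Lambda(\Theta)$, then for every task in $\Theta$ the transcript consists of independent fair bits at the times $kh+\tau$. The scheme is perfectly secret on $\Theta$.

(iv) Let $f,g,y_d$ have common bounds as in a bounded class, with $x(0)$ arbitrary, and fix radii $R_j\uparrow\infty$. Suppose that the controller first announces the least $j$ with $|x(0)|\le R_j$. Then $L_0$ can be chosen as a function of $j$ so that the distribution of the transcript depends on the task only through $j$.

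**Proof.** Work on the maximal interval on which the solution exists and all $|\xi_i|<1$. Suppose that the current level satisfies $L\ge\Lambda$. By (4) and (14),

$$
L\le\operatorname{sgn}(u)\,\dot\xi_n\le3L^3.
$$

The controller therefore reads $r_k$ correctly. Thus $m_k=-b_kr_k$, and $u=-Ab_k$ after the probe. Within one period $\xi_n$ moves by at most $3L^3h=1/(2L)$, and

$$
b_k\big(\xi_n(t_k+h)-\xi_n(t_k)\big)\le3L^3\tau-L(h-\tau)\le0.
$$

It follows that $|\xi_n(t_k+h)|\le\max\{|\xi_n(t_k)|,1/(2L)\}$.

Every level starts with $|\xi_n|\le1-2/L$, and $1/(2L)\le1-2/L$ because $L\ge3$. Hence $|\xi_n|\le1-3/(2L)$ throughout the level, and no further alarm occurs. This gives the count in (ii). Each of the finitely many levels has a positive period, so transmissions do not accumulate.

The alarm rule keeps $|\xi_n|\le1-1/L$, with $L$ bounded. Lemma 3 bounds $x$ and keeps the other $\xi_i$ away from $\pm1$. The maximal interval is therefore $[0,\infty)$, which proves (i).

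Under the hypothesis of (iii), no alarm occurs and $b_k$ depends only on the task and earlier coins. Lemma 2 applies. For (iv), apply (iii) to the bounded class with $|x(0)|\le R_j$. $\square$

**Remark 3.** The choice of $L_0$ does not affect the tracking guarantee. A larger $L_0$ hides a larger class, at the cost of larger inputs and more frequent messages. Outside the declared class, secrecy is not claimed.

The constants in (14) are conservative. The next result shows that a more economical design can be made secret without increasing its traffic.

A *periodic coded controller* computes $a_k\in\mathbb Z_q$ at $t_k=kh$, deterministically from $x(t_0),\dots,x(t_k)$ and the past reference. Its decoder produces an input $v$ on $[t_k,t_{k+1})$ from $a_0,\dots,a_k$. Call it *robust* on $\Theta$ if there are $\delta,R>0$ such that $|x|\le R$ and $|v|\le R$ for all time, for every task in $\Theta$ and every measurable disturbance $|d|\le\delta$ added to the right side of (1). Call the resulting trajectories *admissible*.

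**Theorem 3.** Let $\Theta$ be a bounded class whose functions $f_i,g_i$ have common Lipschitz constants on bounded state sets, uniformly in time. Let a periodic coded controller be robust on $\Theta$, and let $\varepsilon>0$. If sensing and actuation are allowed between messages, there is a keyless scheme such that:

(i) it sends one letter of $\mathbb Z_q$ per period $h$ and is perfectly secret on $\Theta$;

(ii) each of its trajectories stays, for all time, within $\varepsilon$ of an admissible trajectory for the same task.

**Proof.** Choose $A\ge R$ with $g_nA>|f_n|$ on $|x|\le R+1$ for all tasks. At $t_k$ the controller computes $a_k$. On $[t_k,t_k+\tau]$ the actuator spells a fresh uniform $r_k\in\mathbb Z_q$ in $\lceil\log_2q\rceil$ equal pulses of height $\pm A$. While $|x|\le R+1$, the controller reads $r_k$ from the signs of the increments of $x_n$. It sends $a_k+r_k$ at $t_k+\tau$. The actuator recovers $a_k$ and applies $v$ for the rest of the period.

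Suppose inductively that the samples up to $t_k$ are those of an admissible trajectory. Let $x^\circ$ continue that trajectory over the next period with $d=0$, so that $|x^\circ|\le R$. The actual input differs from $v$ by at most $2A$, and only during the probe. By Gronwall's inequality, $|x-x^\circ|\le C\tau$ while $|x|\le R+1$, with $C$ independent of $k$ and the task. For $C\tau<1$ this holds on the whole period. Define

$$
\tilde x(t)=x^\circ(t)+\frac{t-t_k}{h}\big(x(t_{k+1})-x^\circ(t_{k+1})\big).
$$

This curve agrees with $x$ at both ends of the period, and $|\tilde x-x|\le2C\tau$. It solves (1) with input $v$ and an added disturbance bounded by $C'\tau$, where $C'$ is again uniform.

Choose $\tau<h$ so small that also $C'\tau\le\delta$ and $2C\tau\le\varepsilon$. The induction then continues and proves (ii). Since $a_k$ is fixed before $r_k$ is drawn, Lemma 2 proves (i). $\square$

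## 6. Illustrative Examples

The following examples are exact calculations with $W=h=1$.

**(Case I) The order of the phases matters.** Modify (6) so that the controller first learns the coin and then chooses its command:

$$
b_k=\operatorname{sgn}(y_k-r_{k-1}),\quad m_k=b_kr_{k-1},\quad u_k=r_k-r_{k-1}-b_k\quad(k\ge1),\qquad u_0=r_0.
$$

This is key agreement followed by a one-time pad, and each key bit is used once. The calculation of Step 1 gives $|y_k-r_{k-1}|\le2$ and $|y|\le3$. By Theorem 1, the scheme must leak.

Indeed, take $f=\lambda\tanh y$ with $0<|\lambda|<\min\{1,\ell\}$. On $(0,1]$ the state has the sign of $r_0$. So $y_1-r_0=\int_0^1f\,dt$ has the sign of $\lambda r_0$, and $m_1=\operatorname{sgn}\lambda$ with certainty. The first letter reveals whether the plant is stable, however small $|\lambda|$ is.

**(Case II) Longer strings do not help.** Theorem 1 gives the following optimal accuracies for clocked schemes.

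| Bits per message | Without secrecy | With perfect secrecy |
|---|---|---|
| 1 | $2$ | $4$ |
| 2 | $4/3$ | $4$ |
| 3 | $8/7$ | $4$ |
| 8 | $256/255$ | $4$ |

For finite $\ell$, apply Theorem 3 to the uniform quantizer designed for drift bound $1+\delta$. The values without secrecy can then be approached with perfect secrecy. The gap in the table is therefore caused by the common clock.

## 7. Conclusion

Unknown strict-feedback systems with exact state measurement can be controlled with prescribed performance and, on any declared bounded class, with perfect secrecy and no shared key. The command must be fixed before the actuator's coin enters the plant. For the clocked first-order problem, the optimal secret error bound is exactly $4Wh$, and one bit per message attains it. The corresponding constant for clocked systems of higher order, and the effects of measurement noise and approximate secrecy, remain open.
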